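# A short convergence proof for a modified Newton method for asymmetric variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang globalized Newton's method for the variational inequality $VI(X,F)$ by trust region steps on Fukushima's regularized gap function. They showed that the iterates converge to the unique solution if $X$ is closed and convex, $F$ is continuously differentiable with positive definite Jacobian on $X$, and the initial level set is bounded. We give a short, self-contained proof. One local estimate yields both the termination of each iteration and global convergence. Under the same assumptions the convergence is superlinear, and it is quadratic if the Jacobian is Lipschitz continuous near the solution.

*Key words:* variational inequality, regularized gap function, Newton's method, trust region, global convergence.

*Mathematics Subject Classification:* 90C33, 49J40.

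## 1. Introduction

Let $X\subseteq R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuously differentiable, with a possibly asymmetric Jacobian $F'$. The problem $VI(X,F)$ asks for a point $x^*\in X$ with

$$\langle F(x^*),y-x^*\rangle\ge 0\quad\text{for all } y\in X. \tag{1}$$

Newton's method replaces $F$ in (1) by its linearization at the current point. Its local theory is classical [10]. Convergence from distant starting points is usually enforced with a merit function. Marcotte and Dussault [8] used the gap function for this purpose. Auchmuty [1] and Fukushima [6] introduced a differentiable alternative, the regularized gap function

$$f(x):=\max_{y\in X}\varphi(x,y),\qquad \varphi(x,y):=\langle F(x),x-y\rangle-\tfrac12\|x-y\|_G^2. \tag{2}$$

Here $G$ is a fixed symmetric positive definite matrix and $\|v\|_G^2=\langle v,Gv\rangle$.

Taji, Fukushima and Ibaraki [14] combined Newton's method with a line search on $f$ for strongly monotone $F$. Peng and Fukushima [11] gave a hybrid method based on the related D-gap function. Liang, Xu and Qian [7] proposed a trust region method on $f$ for strictly monotone problems.

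Our subject is the method of Zhang and Yang [16]. It takes the Newton step if this reduces $f$ by a fixed factor. Otherwise it backtracks on a trust region whose initial radius is the length of the rejected step. Their main result [16, Theorem 4.1] is that the iterates converge to the unique solution when $F'$ is positive definite on $X$ and the initial level set of $f$ is bounded.

The proof in [16] first shows that backtracking terminates. It then extracts three nested subsequences and distinguishes whether the radii tend to zero. If they do, it uses a limit of the Newton directions and repeats the termination argument along a subsequence. If they do not, it passes to the limit in the trust region subproblems.

We replace this analysis by a direct estimate. The value of $f$ at the Newton point is at most a constant times the squared linearization error (Lemma 2.2). Hence, near a point that is not a solution, *a rejected Newton step cannot be short*. Backtracking therefore starts above a fixed radius, and every radius below that one is accepted. So one iteration decreases $f$ by a fixed amount (Proposition 3.1), and both termination and convergence follow. We take no limit of radii, Newton directions or subproblems, and we need no boundedness, continuity or fixed point property of the Newton map.

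Lemma 2.2 also gives the quadratic rate of [16, Theorem 4.2] in a few lines. It dispenses with four hypotheses made there: polyhedrality of $X$, strict complementarity, strong monotonicity, and smallness of $G$. Removing the first two is not a new idea, as Taji [13] did so for the method of [14]. See also Ye, Li and Han [15] for the acceptance of unit quasi-Newton steps.

The individual ingredients are familiar. Deducing convergence from a locally uniform decrease is the principle of Polak's algorithm models [12]. Comparison with a step along a feasible descent direction is standard in trust region theory [2]. Friedlander, Martínez and Santos [5] and Martínez and Santos [9] impose a lower bound on the initial radius as part of their algorithms. Our contribution is to show that the Newton test of [16] already enforces such a bound locally, and to base the whole proof on this fact. We know of no other proof of the theorem than that in [16]; we have not compared our argument with the full texts of [7, 11, 13], which treat different algorithms.

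Section 2 proves what we need about $f$. Section 3 states the algorithm and the local estimate. Section 4 derives the convergence theorems, and Section 5 comments on inexact steps.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $V$ for the linear span of $X-X$. Our assumption is

**(A)** $\ \langle F'(x)v,v\rangle>0$ for all $x\in X$ and all nonzero $v\in V$.

This holds if $F'$ is positive definite on $X$. It also holds if $F$ is strongly monotone on $X$, that is, if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ on $X$ for some $\mu>0$. Indeed, differentiation then gives $\langle F'(x)v,v\rangle\ge\mu\|v\|^2$ for $v\in V$ and $x$ in the relative interior of $X$, and continuity extends this to all of $X$. Thus (A) covers both theorems of [16].

For any continuously differentiable mapping $\Phi$ and any point $\bar x$,

$$\Phi(x+s)-\Phi(x)-\Phi'(x)s=\int_0^1\big(\Phi'(x+ts)-\Phi'(x)\big)s\,dt=o(\|s\|)\quad\text{as }(x,s)\to(\bar x,0). \tag{3}$$

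For $\Phi=F$ we denote this remainder by

$$R(x,s):=F(x+s)-F(x)-F'(x)s.$$

Completing the square shows that the maximum in (2) is attained at exactly one point $H(x)$, the projection of $x-G^{-1}F(x)$ onto $X$ in the norm $\|\cdot\|_G$. So $H$ is continuous, and $H(x)\in X$ is characterized by

$$\langle F(x)+G(H(x)-x),\,y-H(x)\rangle\ge0\quad\text{for all }y\in X. \tag{4}$$

The first lemma collects known facts, mostly due to Fukushima [6]. We include the proof, in which the differentiation follows Danskin [3].

**Lemma 2.1** *Assume* (A). *Then $f$ is continuously differentiable, and $f\ge0$ on $X$. The zeros of $f$ in $X$ are the solutions of $VI(X,F)$, and there is at most one. At every other point $x\in X$,*

$$\langle\nabla f(x),H(x)-x\rangle<0.$$

*Proof.* By the definition of $H$,

$$\varphi(x+s,H(x))-\varphi(x,H(x))\le f(x+s)-f(x)\le\varphi(x+s,H(x+s))-\varphi(x,H(x+s)).$$

By the mean value theorem and the continuity of $H$ and $\nabla_x\varphi$, both outer expressions equal $\langle\nabla_x\varphi(x,H(x)),s\rangle+o(\|s\|)$. With $p:=H(x)-x$, we obtain the continuous gradient

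$$\nabla f(x)=F(x)+Gp-F'(x)^Tp.$$

Let $x\in X$. Then $f(x)\ge\varphi(x,x)=0$, with equality exactly when $H(x)=x$. By (4), this happens exactly when $x$ solves (1). Otherwise $p\neq0$, and (4) with $y=x$ gives $\langle F(x)+Gp,p\rangle\le0$. Therefore

$$\langle\nabla f(x),p\rangle\le-\langle F'(x)p,p\rangle<0.$$

Finally, if $x$ and $x+v$ are both solutions, adding their inequalities (1) gives

$$0\ge\langle F(x+v)-F(x),v\rangle=\int_0^1\langle F'(x+tv)v,v\rangle\,dt,$$

so $v=0$ by (A). □

For $x\in X$, the *Newton point* $Z(x)$ is the point $z\in X$ satisfying

$$\langle F(x)+F'(x)(z-x),\,y-z\rangle\ge0\quad\text{for all }y\in X. \tag{5}$$

A variational inequality on a nonempty closed convex set has exactly one solution if its mapping is continuous and strongly monotone on that set [4, Theorem 2.3.3]. By (A) and compactness of the unit sphere of $V$, this applies to the affine mapping in (5). We use this classical result only to know that $Z(x)$ is defined.

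The next lemma expresses in terms of $f$ a standard observation: the Newton point solves the original problem perturbed by the Taylor remainder. Put $\gamma:=\frac12\|G^{-1}\|$.

**Lemma 2.2** *Assume* (A). *If $x\in X$ and $d=Z(x)-x$, then*

$$f(x+d)\le\gamma\|R(x,d)\|^2.$$

*Proof.* Put $z=x+d$ and $r=R(x,d)$. Then (5) reads $\langle F(z),z-y\rangle\le\langle r,z-y\rangle$. Hence, for every $y\in X$,

$$\varphi(z,y)\le\langle r,z-y\rangle-\tfrac12\|z-y\|_G^2\le\tfrac12\langle r,G^{-1}r\rangle\le\gamma\|r\|^2. \qquad\square$$

## 3. Algorithm

The following is Algorithm 3.1 of [16], with its inner loop written as one step.

**Algorithm 3.1** Fix $x^0\in X$, $\alpha,\beta,\sigma\in(0,1)$ and $M\ge0$. For $k=0,1,\dots$, proceed as follows.

*Step 1.* Terminate if $f(x^k)=0$.

*Step 2.* Compute $d^k:=Z(x^k)-x^k$. If

$$f(x^k+d^k)\le\alpha f(x^k), \tag{6}$$

put $x^{k+1}:=x^k+d^k$ and skip Step 3.

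*Step 3.* For $\Delta=\|d^k\|,\ \beta\|d^k\|,\ \beta^2\|d^k\|,\dots$, let $s(\Delta)$ be any solution of

$$\min\ Q_k(s):=\tfrac M2\|s\|^2+\langle\nabla f(x^k),s\rangle\quad\text{subject to}\quad x^k+s\in X,\ \ \|s\|\le\Delta. \tag{7}$$

Accept the first $\Delta$ for which

$$f(x^k+s(\Delta))\le f(x^k)+\sigma\langle\nabla f(x^k),s(\Delta)\rangle, \tag{8}$$

and put $x^{k+1}:=x^k+s(\Delta)$.

Problem (7) has a solution because its feasible set is compact and contains $0$. All iterates lie in $X$.

The next proposition carries the global analysis. It says that one iteration started near a nonsolution ends below the level of that nonsolution.

**Proposition 3.1** *Assume* (A), *and let $\bar x\in X$ satisfy $f(\bar x)>0$. Then $\bar x$ has a neighborhood $U$ such that, whenever $x^k\in U\cap X$, the algorithm produces $x^{k+1}$ after finitely many trials, and*

$$f(x^{k+1})<f(\bar x).$$

*Proof.* Put $y:=H(\bar x)$, and let $e(x):=(y-x)/\|y-x\|$ for $x\ne y$. By Lemma 2.1, $y\neq\bar x$ and there is $c>0$ with $\langle\nabla f(\bar x),e(\bar x)\rangle<-2c$. Choose $\delta>0$ so small that $M\delta\le2c$ and, whenever $\|x-\bar x\|\le\delta$ and $\|s\|\le\delta$,

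$$\gamma\|R(x,s)\|^2<\alpha f(x), \tag{9}$$

$$\|y-x\|\ge\delta\quad\text{and}\quad\langle\nabla f(x),e(x)\rangle\le-2c, \tag{10}$$

$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+(1-\sigma)c\|s\|. \tag{11}$$

Continuity gives (9), since $R(\bar x,0)=0$, and it also gives (10). Inequality (11) follows from (3) with $\Phi=f$.

Let $x=x^k\in X$ with $\|x-\bar x\|\le\delta$. By (9), $f(x)>0$, so the algorithm reaches Step 2. Suppose that (6) fails. Then Lemma 2.2 and (9) force

$$\|d^k\|>\delta.$$

For any radius $\Delta>0$, put $t:=\min\{\Delta,\delta\}$. By (10), the point $x+te(x)$ lies on the segment $[x,y]\subseteq X$. So $te(x)$ is feasible in (7), and

$$\langle\nabla f(x),s(\Delta)\rangle\le Q_k(s(\Delta))\le Q_k(te(x))\le\tfrac M2t^2-2ct\le-c\min\{\Delta,\delta\}. \tag{12}$$

If $\Delta\le\delta$, then (12) gives $c\|s(\Delta)\|\le-\langle\nabla f(x),s(\Delta)\rangle$. Substituting this into (11) yields (8).

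Thus Step 3 starts above $\delta$ and can reject only radii above $\delta$. It therefore terminates, with an accepted radius greater than $\beta\delta$. By (8) and (12), $f$ decreases by at least $\sigma c\beta\delta$.

Whether or not (6) holds, we have shown that

$$f(x^{k+1})\le\max\{\alpha f(x),\ f(x)-\sigma c\beta\delta\}.$$

The right side is continuous in $x$ and is less than $f(\bar x)$ at $x=\bar x$. It remains so on a neighborhood $U$ of $\bar x$, which we take inside the ball $\|x-\bar x\|\le\delta$. □

Taking $\bar x=x^k$ shows that Algorithm 3.1 is well defined and that every iteration strictly decreases $f$.

## 4. Global and superlinear convergence

If the algorithm terminates, we extend $\{x^k\}$ by repeating its last term. The following statement contains [16, Theorem 4.1].

**Theorem 4.1** *Let $F$ be continuously differentiable and satisfy* (A), *as is the case when $F'$ is positive definite on $X$. Suppose that $L_0:=\{x\in X\mid f(x)\le f(x^0)\}$ is bounded. Then $VI(X,F)$ has exactly one solution $x^*$, and the iterates of Algorithm* 3.1 *converge to it.*

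*Proof.* Since $\{f(x^k)\}$ is nonincreasing, the iterates stay in the bounded set $L_0$. Let $\bar x\in X$ be any accumulation point. Then $f(x^k)\ge f(\bar x)$ for all $k$. If $f(\bar x)>0$, some $x^k$ lies in the neighborhood $U$ of Proposition 3.1, and then $f(x^{k+1})<f(\bar x)$, a contradiction. Hence $f(\bar x)=0$, and by Lemma 2.1, $\bar x$ is the unique solution. A bounded sequence with only one accumulation point converges. □

The next statement contains [16, Theorem 4.2]. Estimate (13) in its proof is the usual local estimate for Newton's method; compare [10].

**Theorem 4.2** *Under the assumptions of Theorem* 4.1, *suppose that the algorithm does not terminate. Then* (6) *holds for all large $k$, and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*If $F'$ is Lipschitz continuous near $x^*$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$.*

*Proof.* Since $x^k\to x^*$, assumption (A) and continuity give $\nu>0$ with $\langle F'(x^k)v,v\rangle\ge\nu\|v\|^2$ for all $v\in V$ and all large $k$. For such $k$, write $x=x^k$, $d=d^k$ and $z=x+d$.

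Adding (1) with $y=z$ to (5) with $y=x^*$ gives

$$\langle R(x,x^*-x)-F'(x)(z-x^*),\,z-x^*\rangle\ge0.$$

Therefore, by (3),

$$\nu\|z-x^*\|\le\|R(x,x^*-x)\|=o(\|x-x^*\|). \tag{13}$$

In particular, $d^k\to0$.

Next, (5) with $y=x$ gives $-\langle F(x),d\rangle\ge\nu\|d\|^2$. Fix $t\in(0,1]$ with $t\|G\|\le\nu$. Since $x+td\in X$,

$$f(x)\ge\varphi(x,x+td)\ge t\nu\|d\|^2-\tfrac12t^2\|G\|\,\|d\|^2\ge\tfrac12t\nu\|d\|^2.$$

On the other hand, Lemma 2.2 and (3) give $f(z)=o(\|d\|^2)$. Hence (6) holds for all large $k$, so that $x^{k+1}=z$, and (13) is the superlinear estimate.

If $F'$ has Lipschitz constant $L$ near $x^*$, the integral in (3) gives $\|R(x,x^*-x)\|\le\frac L2\|x-x^*\|^2$ for large $k$. Then (13) is the quadratic estimate. □

## 5. Concluding remarks

Both theorems rest on Lemma 2.2. Away from the solution it keeps the trust region from starting too small, and near the solution it forces acceptance of the Newton step.

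Exact minimization in (7) was used only in (12). It is enough that $s(\Delta)$ be feasible in (7) and that $\langle\nabla f(x^k),s(\Delta)\rangle$ be at most $\theta$ times the optimal value of (7), for a fixed $\theta\in(0,1]$. The proof of Proposition 3.1 then holds with $\theta c$ in place of $c$ in (11), in the final bound of (12), and in what follows. Both theorems therefore extend to the variants in [16, Section 3] with quadratic term $\frac12\langle s,B_ks\rangle$, including the inexact one, provided that each $B_k$ is symmetric positive semidefinite with $\|B_k\|\le M$. We make no claim for indefinite $B_k$.
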